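\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\les}{\lesssim}
\newcommand{\tm}{\tilde\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle_K}
\DeclareMathOperator{\av}{av}
\allowdisplaybreaks

\begin{document}
\title{Kernel-based Distribution Regression\\ with Outliers in the Second-stage Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust distribution regression (RDR) applies a robust loss to the responses, but almost all the data in a two-stage sample are the points inside the bags. We ask what can be learned when an adversary replaces a fraction $\ep$ of these points and divides this budget freely among the bags. We determine the minimax order in $\ep$ for every regularity index $r>0$ and every H\"older index $\alpha\in(0,1]$ of the kernel, both when the adversary sees the responses and when it does not. In the latter case there are phase transitions at $r=1/2$ and $\alpha=1/2$. In the region $r<1/2<\alpha$ a robust loss improves the rate even though the responses are bounded and clean. The Huber loss is optimal there, whereas least squares, and every loss growing like $|u|^q$ with $1/\alpha<q\le2$, loses a power of $\ep$. For the Welsch, Cauchy and Fair losses we find the worst-case order of the error as a function of the scaling parameter $\sigma$.
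\end{abstract}

\section{Introduction}
In many regression problems an input is a population that is seen only through a bag of its members. Distribution regression (DR) models this by two stages of sampling (\cite{szabo}, \cite{fang}). First, pairs $(x_i,y_i)$, $1\le i\le n$, are drawn i.i.d., where $x_i$ is a probability measure on a compact metric space $\bar X$ and $y_i\in\mathbb R$. Then a bag $x_{i,1},\dots,x_{i,d}$ is drawn independently from each $x_i$. Only the bags and the responses are observed.

Let $k$ be a continuous characteristic kernel on $\bar X$ with reproducing kernel Hilbert space (RKHS) $H$. We identify a measure $x$ with its mean embedding $\mu_x=\int k(\cdot,\eta)\,dx(\eta)$, and write $X_\mu\subset H$ for the compact set of all embeddings. Let $\rho$ be the law of $(\mu_x,y)$. The target is $f_\rho(\mu)=\E[y\,|\,\mu]$. Put $\mu_i=\mu_{x_i}$ and $\hat\mu_i=d^{-1}\sum_jk(\cdot,x_{i,j})$. For a Mercer kernel $K$ on $X_\mu$ with RKHS $\HK$, Yu, Ho and Zhou \cite{yhz} introduced the RDR scheme
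\begin{equation}\label{rdr}
f^\sigma_{\hat D,\la}\in\arg\min_{f\in\HK}\Big\{\frac1n\sum_{i=1}^nl_\sigma\big(f(\hat\mu_i)-y_i\big)+\la\|f\|_K^2\Big\},\qquad l_\sigma(u)=\sigma^2V(u^2/\sigma^2),
\end{equation}
with a windowing function $V$ and a possibly non-convex loss $l_\sigma$. They showed that RDR matches the rates of least squares when $\sigma$ grows quickly with $n$. Their sample is clean and their responses are bounded, so the analysis exhibits no situation in which the robust loss gains anything. Moreover, the loss acts on $n$ residuals, while errors can occur in any of the $nd$ second-stage points. How much damage can outliers inside the bags do, and does a robust loss reduce it?

To make the question precise, let $0<\ep\le1/2$. An \emph{adversary} replaces at most $\ep nd$ of the points $x_{i,j}$ by arbitrary points of $\bar X$. It may destroy $\ep n$ whole bags, alter a fraction $\ep$ of every bag, or do anything in between. The responses are not changed. We denote the resulting points, embeddings and sample by $\tilde x_{i,j}$, $\tm_i$ and $\tilde D$. The adversary is \emph{label-blind} if its output is a possibly randomized function of all the $x_i$ and $x_{i,j}$. It may know $\rho$, so only the noise $y_i-f_\rho(\mu_i)$ is hidden from it. It is \emph{label-aware} if it may also use the $y_i$.

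The contributions of the paper are as follows. (i) For both adversaries we find the minimax order in $\ep$, without logarithmic factors, over the whole range of parameters in \cite{yhz}. (ii) We identify the region in which a robust loss improves on least squares against label-blind outliers, and the growth of the loss that optimality requires. (iii) We give matching upper and lower bounds for RDR at every scale $\sigma\ge1$. This quantifies the balance between robustness and convergence that is discussed in \cite{yhz}.

\section{Main results}
Write $K_\mu=K(\mu,\cdot)$ and $\kappa=\sup_\mu\|K_\mu\|_K$. We assume that for some $\alpha\in(0,1]$ and $L>0$,
\begin{equation}\label{holder}
\|K_\mu-K_{\mu'}\|_K\le L\|\mu-\mu'\|_H^\alpha,\qquad \mu,\mu'\in X_\mu .
\end{equation}
Let $\|\cdot\|_\rho$ be the $L^2$ norm of the marginal of $\rho$ on $X_\mu$, and let $L_Kf=\E[f(\mu)K_\mu]$. Fix $r,M,G>0$, $\beta\in(0,1]$ and $\mathcal C_0\ge3\max\{1,\kappa^2\}$. The class $\mathcal P$ consists of all $\rho$ with $|y|\le M$ almost surely and
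\begin{equation}\label{class}
f_\rho=L_K^rg_\rho,\quad\|g_\rho\|_\rho\le G,\qquad \mathcal N(\la):=\mathrm{Tr}\big((L_K+\la I)^{-1}L_K\big)\le\mathcal C_0\la^{-\beta}\quad(\la>0).
\end{equation}
These are the assumptions of \cite{yhz}. Constants $c,C$ and those hidden in $\les$ and $\asymp$ do not depend on $n,d,\ep,\la,\sigma$, on $\rho\in\mathcal P$ or on the adversary. The minimax error is
\[
\mathcal R=\inf_{\hat f}\ \sup_{\rho\in\mathcal P}\ \sup_{\text{label-blind adversaries}}\E\|\hat f(\tilde D)-f_\rho\|_\rho ,
\]
and $\mathcal R^*$ is the same quantity for label-aware adversaries.

Lower bounds need the index $\alpha$ to be attained somewhere. We call $K$ \emph{nondegenerate} if there are measures $x^0,x^1$ and $c_*>0$ such that, with $x^t=(1-t)x^0+tx^1$ and $\phi_t=K_{\mu_{x^t}}$,
\begin{equation}\label{nondeg}
\|a\phi_0+b\phi_t\|_K^2\ge c_*t^{2\alpha}(a^2+b^2),\qquad|\ip{\phi_1}{\phi_t-\phi_0}|\ge c_*t^\alpha
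\end{equation}
for all $t\in(0,1]$ and $a,b\in\mathbb R$. The Gaussian kernel $\exp(-\|\mu-\mu'\|_H^2)$ satisfies \eqref{holder} and \eqref{nondeg} with $\alpha=1$ and any $x^0\ne x^1$.

For an example with any $\alpha$, let $\bar X=\mathbb N\cup\{\infty\}$ be the one-point compactification. Let $k(i,j)=w_j1_{i=j}$, where $w_\infty=0$ and $w_j=j^{1-1/\beta}$ (take $w_j=1/j$ if $\beta=1$). Set
\[
K^\circ(\mu_x,\mu_{x'})=\big(x\{1\}\,x'\{1\}\big)^\alpha+\sum_{j\ge2}w_j\,x\{j\}\,x'\{j\}.
\]
This kernel satisfies \eqref{holder} with $L=\sqrt3$. It satisfies \eqref{nondeg} with $x^0=\frac12(\delta_2+\delta_\infty)$ and $x^1=\frac12(\delta_1+\delta_2)$, because $\phi_t$ then has coordinates $((t/2)^\alpha,\sqrt{w_2}/2)$. For $\alpha=1$ it is the usual set kernel $\langle\mu_x,\mu_{x'}\rangle_H$.

Our first result gives the price of the outliers. Put $\delta_{n,d}=\max\{n^{-r/(2r+\beta)},d^{-\alpha\min\{r,1/2\}}\}$ and
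\begin{equation}\label{theta}
\theta=\begin{cases}
\alpha\min\{2r,1\},&\alpha\le1/2,\\[2pt]
\dfrac{2r\alpha}{4r\alpha+1-2r},&\alpha>1/2,\ r\le1/2,\\[8pt]
\dfrac{2r\alpha}{2r+2\alpha-1},&\alpha>1/2,\ r>1/2,
\end{cases}
\qquad\qquad\theta^*=\min\Big\{\theta,\ \frac{2r\alpha}{2r\alpha+1}\Big\}.
\end{equation}

\begin{thm}\label{minimax}
For all $r>0$, $\alpha\in(0,1]$ and $n,d\ge1$,
\[
\mathcal R\les\delta_{n,d}+\ep^\theta,\qquad\mathcal R^*\les\delta_{n,d}+\ep^{\theta^*}.
\]
If $K$ is nondegenerate, then $\mathcal R\gtrsim\ep^\theta$ and $\mathcal R^*\gtrsim\ep^{\theta^*}$ for all $n,d$. If $K=K^\circ$, $\beta<1$ and $d\ge n^{\frac{\max\{1,2r\}}{\alpha(2r+\beta)}}$, then
\[
\mathcal R\asymp n^{-\frac r{2r+\beta}}+\ep^\theta,\qquad\mathcal R^*\asymp n^{-\frac r{2r+\beta}}+\ep^{\theta^*}.
\]
\end{thm}

For $\alpha\le1/2$ the label-blind attack in the proof spreads its budget over a constant fraction of the bags. For $\alpha>1/2$ and $r\ne1/2$ it works at an intermediate scale: it alters a vanishing fraction of the points in a vanishing fraction of the bags. Seeing the responses does not help the adversary if $\alpha=1$ or $r\ge1$. It does help if $\alpha<1$ and $r\le1/2$. For the Gaussian kernel both exponents equal $2r/(2r+1)$.

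The learning theory of DR in \cite{szabo}, \cite{fang}, \cite{yhz}, and its later developments \cite{bachoc}, \cite{kim}, treats the sampling error of the bags. The estimator of \cite{monk} protects a single embedding against a minority of outliers, whereas here entire bags may be replaced. In learning from untrusted batches \cite{qv}, all clean batches have essentially the same distribution.

For one-stage regression, bounded influence of kernel methods was established in \cite{cs}. Rates for the Huber loss under corrupted responses are given in \cite{chinot} for a target in the RKHS and in \cite{zw} for Lipschitz targets. Reference \cite{ln} treats the replacement of whole observations for star-shaped classes. Our budget is a transport cost with total variation as the ground metric, so it is also related to Wasserstein contamination, studied for parametric models in \cite{ll}, \cite{cd}. To our knowledge, neither the exponents \eqref{theta} for general $\alpha$ nor the comparison of losses below has appeared before.

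We now turn to RDR. Let $V$ be differentiable with $V(0)=0$, $V'\ge0$ and $|V'(s)-1|\le c_ps^p$ for some $p>0$. We assume that $l=l_1$ satisfies, for some $q\in[1,2]$ and $C_l\ge2$,
\begin{equation}\label{loss}
|l'(u)-l'(v)|\le C_l\min\{|u-v|,|u-v|^{q-1}\}.
\end{equation}
Least squares has $q=2$. The following losses have $q=1$: Welsch, $1-e^{-u^2}$ ($p=1$); Cauchy, $\log(1+u^2)$ ($p=1$); Fair, $2|u|-2\log(1+|u|)$ ($p=1/2$); and Huber, equal to $u^2$ for $|u|\le1$ and to $2|u|-1$ otherwise.

Put $B=M+\kappa^{2r}G$. The \emph{bias} $b_\sigma$ of the loss under $\rho$ is the least $b\ge0$ such that, for almost all $\mu$,
\begin{equation}\label{bias}
\big|\E[l_\sigma'(t-y)\,|\,\mu]-2(t-f_\rho(\mu))\big|\le|t-f_\rho(\mu)|+b,\qquad|t|\le B.
\end{equation}
Since $l'_\sigma(u)=2uV'(u^2/\sigma^2)$, we always have $b_\sigma\les\sigma^{-2p}$. We have $b_\sigma=0$ for least squares and for the Huber loss with $\sigma\ge2B$. It also vanishes if the noise is conditionally symmetric and $|l''-2|\le1$ on $[-2B/\sigma,2B/\sigma]$. Define
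\[
\Theta=\min\Big\{\ep^r,\ (\sigma^{2-\nu}\ep)^{\frac{2r}{4r+\nu(1-2r)}}\Big\},\quad\nu=\max\{q,1/\alpha\},\qquad\text{if }r<\tfrac12<\alpha,
\]
and $\Theta=\ep^\theta$ otherwise. Let $\pi_M$ denote clipping to $[-M,M]$, and let $f^\sigma_{\tilde D,\la}$ be any measurable global minimizer of \eqref{rdr} with $\tm_i$ in place of $\hat\mu_i$.

\begin{thm}\label{upper}
Let $r\le1$, $\rho\in\mathcal P$, $\sigma\ge1$, and let the adversary be label-blind. If $\la\le1$ and $\la^r\ge\max\{\delta_{n,d},b_\sigma,\Theta\}$, then
\[
\E\|\pi_Mf^\sigma_{\tilde D,\la}-f_\rho\|_\rho\les\la^r.
\]
\end{thm}

Thus the Huber loss at the constant scale $\max\{1,2B\}$ attains $\delta_{n,d}+\ep^\theta$ for all $r\le1$. Least squares does so outside the region $r<1/2<\alpha$. Inside this region the term $\Theta$ is sharp, even if an oracle chooses $\la$.

\begin{thm}\label{lower}
Let $K=K^\circ$, $r<1/2<\alpha$, $\sigma\ge1$, $n\ge2/\ep$ and $d\ge1/\ep$. If $q>1/\alpha$, assume that $l(u)\gtrsim|u|^q$ for $|u|\ge1$. Then there are $\rho\in\mathcal P$ and a label-blind adversary such that, with probability at least $1/2$,
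\[
\|\pi_Mf^\sigma_{\tilde D,\la}-f_\rho\|_\rho\gtrsim\Theta\qquad\text{for all }\la>0.
\]
For the Welsch, Cauchy and Fair losses there is also $\rho\in\mathcal P$ for which, on clean data and with probability at least $c>0$, the error is $\gtrsim\sigma^{-2p}$ for all $\la>0$.
\end{thm}

In particular, a loss of growth $|u|^q$ with $q>1/\alpha$ is suboptimal at every scale $\sigma\ge1$. The reason is that for $r<1/2$ good approximations of $f_\rho$ in $\HK$ can be very large away from the clean inputs. A corrupted bag then has a large residual although its response is bounded.

\begin{cor}\label{scale}
Let $K=K^\circ$ and $r<1/2<\alpha$, so that $\theta>r$. Put
\[
\mathcal Q_\sigma=\limsup_{n,d\to\infty}\ \inf_{\la>0}\ \sup\ \E\|\pi_Mf^\sigma_{\tilde D,\la}-f_\rho\|_\rho,
\]
with the supremum over $\mathcal P$ and label-blind adversaries. Then $\mathcal Q_\sigma\asymp\ep^r$ for least squares, and $\mathcal Q_\sigma\asymp\ep^\theta$ for the Huber loss with $\sigma=\max\{1,2B\}$. For the Welsch, Cauchy and Fair losses and $\sigma\ge1$,
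\[
\mathcal Q_\sigma\asymp\sigma^{-2p}+\min\{\ep^r,(\sigma^{2-1/\alpha}\ep)^\theta\},\qquad
\inf_{\sigma\ge1}\mathcal Q_\sigma\asymp\ep^{\max\{r,\theta_p\}},\qquad\frac1{\theta_p}=\frac1\theta+\frac{2-1/\alpha}{2p}.
\]
These three losses never reach the exponent $\theta$. They improve on least squares if and only if $r<p/(2p+1)$, and then the best scale is $\sigma\asymp\ep^{-\theta_p/(2p)}$.
\end{cor}

For example, when $\alpha=1$ and $r=1/6$, the errors of least squares, Welsch and Huber are of order $\ep^{1/6}$, $\ep^{2/9}$ and $\ep^{1/4}$. Every gain disappears once $\sigma\ge\ep^{r-1/2}$. At fixed $\ep$ this eventually happens for the growing scales of \cite[Corollary 1]{yhz}. Our tuning uses $\ep$, $r$ and $\beta$, and we do not claim that the dependence on $d$ is optimal.

\section{Sampling operator and contaminated features}
In Sections 3 and 4 we fix $\sigma\ge1$ and $\la\in(0,1]$ with $\la^r\ge\delta_{n,d}$, and put $T=\la^{r-1/2}$. Then
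\begin{equation}\label{basic}
\la^{-\beta}/n\le\la^{2r},\qquad(n\la)^{-1}\le T^2,\qquad d^{-\alpha}\le\la^{\max\{1,2r\}}.
\end{equation}
We write $\av(t_i)=n^{-1}\sum_it_i$. \emph{The letter $Z$ denotes a nonnegative random variable with $\E Z\les\la^{2r}$.} It may change from line to line, but it does not depend on the functions or vectors over which an inequality is quantified.

Let $\mathcal F$ be generated by the $x_i$, the $x_{i,j}$ and, for a label-blind adversary only, the $\tilde x_{i,j}$. Given $\mathcal F$, the $y_i$ are independent with laws $\rho(\cdot|\mu_i)$. The empirical operators on $\HK$ are
\[
L_{K,D}=\av(K_{\mu_i}\otimes K_{\mu_i}),\qquad L_{K,\tilde D}=\av(K_{\tm_i}\otimes K_{\tm_i}).
\]
Let $\omega(t)=\min\{t^2,\sigma^{2-q}|t|^q\}$. We have $\omega(st)\le\max\{1,s^2\}\omega(t)$, $\omega(s+t)\le4\omega(s)+4\omega(t)$ and $\omega(t)\ge\min\{t^2,|t|\}$. By \eqref{loss},
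\begin{equation}\label{taylor}
|l_\sigma(u+t)-l_\sigma(u)-l_\sigma'(u)t|\le C_l\,\omega(t).
\end{equation}
For i.i.d.\ centered vectors in a Hilbert space, expanding the fourth power gives
\begin{equation}\label{four}
\E\Big\|\frac1m\sum_{j=1}^m\zeta_j\Big\|^4\le3m^{-2}(\E\|\zeta_1\|^2)^2+m^{-3}\E\|\zeta_1\|^4.
\end{equation}
The next lemma is the source of the exponent $\theta$. Put $\Delta_i=\|K_{\tm_i}-K_{\mu_i}\|_K$.

\begin{lem}\label{budget}
The following hold for either adversary.

(a) If $r\le1/2$ and $\la^r\ge\Theta$, then $\av\omega(T\Delta_i)\le Z$.

(b) If $r>1/2$ and $\la^r\ge\ep^\theta$, then $\E(\av\Delta_i^2)^2\les\la^2$, and for all $t_1,\dots,t_n\ge0$,
\[
\av(t_i\Delta_i)\le\sqrt Z\,\big((\av t_i^2)^{1/2}+\sqrt\la\max_it_i\big).
\]
\end{lem}
\begin{proof}
Let $\ep_i\in[0,1]$ be the altered fraction of bag $i$, so that $\av\ep_i\le\ep$ and $\|\tm_i-\hat\mu_i\|_H\les\ep_i$. By \eqref{holder} and \eqref{four},
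\begin{equation}\label{ai}
\Delta_i\les a_i+\ep_i^\alpha,\qquad a_i:=\|\hat\mu_i-\mu_i\|_H^\alpha,\qquad\E a_i^4\les d^{-2\alpha}.
\end{equation}
The contribution of the $a_i$ to each claim is handled by \eqref{basic} and the Cauchy--Schwarz inequality. For the rest, put $\nu_0=\min\{2,1/\alpha\}$ and $\ep_*=\ep^{\min\{1,2\alpha\}}$. Jensen's inequality gives $\av\ep_i^{2\alpha}\le\av\ep_i^{\alpha\nu_0}\le\ep_*$.

(a) If $\la\ge\ep_*$, then $\av\omega(T\ep_i^\alpha)\le T^2\ep_*\le\la^{2r}$. Otherwise the hypothesis forces $r<1/2<\alpha$ and $\sigma^{2-\nu}T^\nu\ep\le\la^{2r}$. Since $q\le\nu\le2$, we have $\omega(t)\le\sigma^{2-\nu}|t|^\nu$. As $\alpha\nu\ge1$, this gives $\av\omega(T\ep_i^\alpha)\le\sigma^{2-\nu}T^\nu\ep$.

(b) The hypothesis says that $\ep_*\le\la T^{\nu_0}$. As $T\le1$, the first claim follows. For the second, split the bags at $\ep_i^\alpha=T$ and use
\[
\av(\ep_i^{2\alpha}1_{\ep_i^\alpha\le T})\le T^{2-\nu_0}\ep_*\le\la^{2r},\qquad
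\av(\ep_i^{\alpha}1_{\ep_i^\alpha>T})\le T^{1-\nu_0}\ep_*\le\la^{r+1/2}.\qedhere
\]
\end{proof}

A label-aware adversary can correlate small displacements with the noise. To limit this effect we use a standard Lipschitz approximation (see \cite[Chapters 1--2]{bl}).

\begin{lem}\label{kirsz}
There is a map $\Phi:X_\mu\to\HK$, depending only on the kernels and $\la$, with $\|\Phi(\mu)-K_\mu\|_K\le\sqrt\la/2$ for all $\mu$ and with the following property. If $\la^r\ge\ep^{2r\alpha/(2r\alpha+1)}$, then
\[
\av\|\Phi(\tm_i)-\Phi(\hat\mu_i)\|_K\les\la^{r+1/2}.
\]
\end{lem}
\begin{proof}
Let $4Lt^\alpha=\sqrt\la$. On a maximal $t$-separated subset of $X_\mu$, the map $\mu\mapsto K_\mu$ is $Lt^{\alpha-1}$-Lipschitz. By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. The extension $\Phi$ is within $2Lt^\alpha$ of $K_\mu$ on $X_\mu$. The average is $\les t^{\alpha-1}\ep\les\la^{1/2-1/(2\alpha)}\ep\le\la^{r+1/2}$.
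\end{proof}

\section{Key analysis and error decomposition}
We compare estimators with a deterministic $f^*\in\HK$. For $r\le1/2$ let $f^*=(L_K+\la I)^{-1}L_Kf_\rho$. The spectral theorem gives $\|f^*-f_\rho\|_\rho\le G\la^r$ and $\|f^*\|_K\le GT$. For $r>1/2$ let $f^*=L_K^{r-1/2}g^*$, with $\|g^*\|_K\le G$, be a version of $f_\rho$ in $\HK$. In this case $|f^*|\le\kappa\|f^*\|_K\le B-M$ everywhere. Throughout the section,
\[
h=f-f^*,\qquad e(f)=\|\pi_Bf-f_\rho\|_\rho,\qquad e_n(f)^2=\av\big(\pi_Bf(\mu_i)-f_\rho(\mu_i)\big)^2.
\]
Note that $\|\pi_Mf-f_\rho\|_\rho\le e(f)$. For $\psi\in\HK$ we write $f(\psi)=\ip f\psi$. For any function $g$ on $\HK$ we abbreviate $g(K_\mu)$ to $g(\mu)$.

\subsection{Gaussian smoothing and basic bounds}
We combine clipping, as in \cite{shs}, with the PAC-Bayesian method of Gaussian perturbations, as in \cite{ac}. No convexity of the loss is needed.

Let $\gamma=(4BC_l)^{-2}$, and let $(\varphi_j)$ be an orthonormal basis of $\HK$ with $L_K\varphi_j=\la_j\varphi_j$. For a real sequence $\vartheta$ put $g_\vartheta(\psi)=f^*(\psi)+\sum_j\vartheta_j\varphi_j(\psi)$, reading a divergent series as $0$. Under $Q_f$ let the $\vartheta_j$ be independent normal variables with means $\ip h{\varphi_j}$ and variances $4/(\gamma n(\la+\la_j))$. For each $\psi$, the variable $g_\vartheta(\psi)$ is then normal with mean $f(\psi)$ and variance
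\[
v(\psi)=\frac4{\gamma n}\|(L_K+\la I)^{-1/2}\psi\|_K^2.
\]
By \eqref{basic},
\begin{equation}\label{var}
\E v(\mu_i)=\frac{4\mathcal N(\la)}{\gamma n}\les\la^{2r},\qquad\sqrt{v(\psi)}\le\sqrt{v(\psi')}+CT\|\psi-\psi'\|_K.
\end{equation}

\begin{lem}\label{pac}
Let $F(g)$ be a random functional, bounded above, such that $F(g_\vartheta)$ is jointly measurable and $\E e^{n\gamma F(g_\vartheta)}\le1$ for every $\vartheta$. Then $\int F(g_\vartheta)\,dQ_f\le\frac\la8\|h\|_K^2+Z$ for all $f\in\HK$.
\end{lem}
\begin{proof}
Under $Q$ let the $\vartheta_j$ be independent $N(0,4/(\gamma n\la))$. Summing over the coordinates,
\[
\mathrm{KL}(Q_f\|Q)\le\frac{\gamma n\la}8\|h\|_K^2+\frac12\sum_j\log\Big(1+\frac{\la_j}\la\Big).
\]
The last sum equals $\int_\la^\infty\mathcal N(t)\,dt/t\le\mathcal C_0\la^{-\beta}/\beta$. The Donsker--Varadhan inequality gives $n\gamma\int F\,dQ_f\le\mathrm{KL}(Q_f\|Q)+\log U$ with $U=\int e^{n\gamma F}dQ$. Finally $\log U\le U$ and $\E U\le1$, so \eqref{basic} proves the claim.
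\end{proof}

\begin{lem}\label{transfer}
For all $f\in\HK$, $e(f)^2\le8e_n(f)^2+\la\|h\|_K^2+Z$.
\end{lem}
\begin{proof}
A variable $X\in[0,1]$ satisfies $\E e^{-X}\le e^{-\E X/2}$. Taking $X=\gamma(\pi_Bg(\mu_i)-f_\rho(\mu_i))^2$ shows that Lemma \ref{pac} applies to $F(g)=\frac12e(g)^2-e_n(g)^2$. Since $\pi_B$ is $1$-Lipschitz,
\[
e(f)^2\le2\int e(g_\vartheta)^2dQ_f+2\E v(\mu_1),\qquad\int e_n(g_\vartheta)^2dQ_f\le2e_n(f)^2+2\av v(\mu_i).
\]
Combine these bounds with \eqref{var}.
\end{proof}

Call $\psi_1,\dots,\psi_n\in\HK$ \emph{admissible} if they are $\mathcal F$-measurable and $\av\omega(T\|\psi_i-K_{\mu_i}\|_K)\le Z$. Put $\mathcal E_\psi(f)=\av l_\sigma(f(\psi_i)-y_i)$ and $\tau_i=\sqrt{v(\psi_i)}$.

\begin{lem}\label{insample}
Let $(\psi_i)$ be admissible, let $b_\sigma\le\la^r$, and let $z_i\in[-B,B]$ be $\mathcal F$-measurable. Put $\eta_i=z_i-f_\rho(\mu_i)$ and $u_i=u_i(f)=\pi_Bf(\psi_i)-z_i$. Then for all $f\in\HK$,
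\[
\tfrac1{16}\av u_i^2\le\mathcal E_\psi(f)-\av l_\sigma(z_i-y_i)+3\av\big((|u_i|+\tau_i)|\eta_i|\big)+\tfrac\la8\|h\|_K^2+Z.
\]
\end{lem}
\begin{proof}
Fix $g$ and $i$, and put $u=u_i(g)$ and $\ell=l_\sigma(z_i+u-y_i)-l_\sigma(z_i-y_i)$. Integrating \eqref{bias} from $z_i$ to $z_i+u$ gives
\[
\E[\ell\,|\,\mathcal F]\ge\tfrac12u^2-3|u\eta_i|-b_\sigma|u|\ge\tfrac14u^2-3|u\eta_i|-b_\sigma^2.
\]
Also $|\ell|\le2BC_l|u|$. By Hoeffding's lemma and the choice of $\gamma$,
\[
\E\big[\exp\{\gamma(u^2/8-3|u\eta_i|-b_\sigma^2-\ell)\}\,\big|\,\mathcal F\big]\le1.
\]
Clipping does not increase the loss, because $V'\ge0$ and $|y_i|\le B$. By conditional independence, Lemma \ref{pac} therefore applies to
\[
F(g)=\av\big(u_i(g)^2/8-3|u_i(g)\eta_i|\big)-b_\sigma^2-\mathcal E_\psi(g)+\av l_\sigma(z_i-y_i).
\]
Under $Q_f$, the variable $\zeta_i=g_\vartheta(\psi_i)-f(\psi_i)$ is $N(0,\tau_i^2)$, so $\int\omega(\zeta_i)\,dQ_f\le2\omega(\tau_i)$. Moreover $|u_i(g_\vartheta)-u_i(f)|\le\min\{2B,|\zeta_i|\}$. Together with \eqref{taylor}, this yields
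\begin{gather*}
\int u_i(g_\vartheta)^2dQ_f\ge\tfrac12u_i(f)^2-C\omega(\tau_i),\qquad\int|u_i(g_\vartheta)|\,dQ_f\le|u_i(f)|+\tau_i,\\
\int\mathcal E_\psi(g_\vartheta)\,dQ_f\le\mathcal E_\psi(f)+C\av\omega(\tau_i).
\end{gather*}
By \eqref{var} and admissibility, $\av\omega(\tau_i)\le Z$.
\end{proof}

\subsection{Expected error bounds for RDR}
\begin{pro}\label{small}
Let $r\le1/2$ and $b_\sigma\le\la^r$, and let $(\psi_i)$ be admissible. If a random $f\in\HK$ satisfies
\begin{equation}\label{approx}
\mathcal E_\psi(f)+\la\|f\|_K^2\le\mathcal E_\psi(f^*)+\la\|f^*\|_K^2+\tfrac\la8\|h\|_K^2+C\la^{2r},
\end{equation}
then $\E e(f)\les\la^r$.
\end{pro}
\begin{proof}
Take $z_i=f_\rho(\mu_i)$, so that $\eta_i=0$. Put $t_i=f^*(\psi_i)-z_i$. The bounds on $f^*$ and admissibility give $\av\omega(t_i)\le Z$. Since $b_\sigma\le1$, we have $b_\sigma|t|\le b_\sigma^2+\omega(t)$. Hence \eqref{taylor} and \eqref{bias} give
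\[
\E\big[\mathcal E_\psi(f^*)-\av l_\sigma(z_i-y_i)\big]\le\E\av\big(b_\sigma|t_i|+C_l\omega(t_i)\big)\les\la^{2r}.
\]
Insert \eqref{approx} into Lemma \ref{insample} and use $\|f\|_K^2\ge\frac12\|h\|_K^2-\|f^*\|_K^2$. We obtain $\E[\av u_i^2+\la\|h\|_K^2]\les\la^{2r}$, and thus $\E\|f\|_K^2\les T^2$. Next,
\begin{align*}
e_n(f)^2&\le2\av u_i^2+2\av\min\{4B^2,\|f\|_K^2\|\psi_i-K_{\mu_i}\|_K^2\}\\
&\le2\av u_i^2+(1+\|f\|_K^2/T^2)Z.
\end{align*}
Taking square roots and using Cauchy--Schwarz gives $\E e_n(f)\les\la^r$. Lemma \ref{transfer} finishes the proof.
\end{proof}

\begin{pro}\label{middle}
Let $1/2<r\le1$ and $\la^r\ge\max\{b_\sigma,\ep^\theta\}$, and let the adversary be label-blind. Then $f=f^\sigma_{\tilde D,\la}$ satisfies $\E e(f)\les\la^r$.
\end{pro}
\begin{proof}
The features $\psi_i=K_{\tm_i}$ are admissible by Lemma \ref{budget}(b). Take $z_i=f^*(\tm_i)$, so that $|\eta_i|\les\Delta_i$ and
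\[
\min\{|h(\tm_i)|,M\}\le|u_i|\le\kappa\|h\|_K.
\]
Put $S^2=\av u_i^2+\la\|h\|_K^2$. By \eqref{var}, $\av\tau_i^2\le Z$ and $\max_i\tau_i\les T$. Lemma \ref{budget}(b) thus gives $\av((|u_i|+\tau_i)|\eta_i|)\le S\sqrt Z+Z$. Minimality of $f$ gives $\mathcal E_\psi(f)-\mathcal E_\psi(f^*)\le-\la\|h\|_K^2-2\la\ip{f^*}h$. Hence, by Lemma \ref{insample},
\begin{equation}\label{energy}
\tfrac1{16}\av u_i^2+\tfrac78\la\|h\|_K^2\le2\la|\ip{f^*}h|+S\sqrt Z+Z.
\end{equation}
We also have $|\pi_Bf(\mu_i)-f^*(\mu_i)|\le\min\{2B,|h(\mu_i)|\}\les|u_i|+\|h\|_K\Delta_i$. So Lemma \ref{transfer} gives
\begin{equation}\label{es}
e(f)\les AS+\sqrt Z,\qquad A^2=1+\la^{-1}\av\Delta_i^2,\qquad\E A^2\les1.
\end{equation}

If $\|h\|_K>4\|f^*\|_K$, then $2\la|\ip{f^*}h|\le\frac\la2\|h\|_K^2$. Otherwise $|h|\le4B$ everywhere. Since $|\pi_Bf-f^*|\ge\min\{|h|,M\}$, we then have $\|h\|_\rho\les e(f)$. The inequality $\la^{1-r}t^{r-1/2}\le(t+\la)^{1/2}$ and \eqref{es} give
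\[
\la|\ip{f^*}h|\le G\la^r\big(\|h\|_\rho^2+\la\|h\|_K^2\big)^{1/2}\les\la^r(AS+\sqrt Z)\le S\sqrt Z+Z.
\]
In both cases \eqref{energy} implies $S^2\les S\sqrt Z+Z$, so $\E S^2\les\la^{2r}$. Now take expectations in \eqref{es} and use Cauchy--Schwarz.
\end{proof}

\subsection{An estimator without saturation}
For $r>1/2$ one estimator handles both adversaries and all values of $r$. It uses $\Phi(\tm_i)$ as an instrumental variable. Put $s=r-1/2$ and $W=L_{K,\tilde D}+\la I$, and let $f$ minimize the strongly convex quadratic functional
\[
J(f)=\big\|W^{-1/2}\av\big((y_i-f(\tm_i))\Phi(\tm_i)\big)\big\|_K^2+\la^{2r}\|W^{-s}f\|_K^2.
\]

\begin{pro}\label{large}
Let $r>1/2$. Suppose that $\la^r\ge\ep^\theta$ if the adversary is label-blind, and $\la^r\ge\ep^{\theta^*}$ if it is label-aware. Then $\E\|f-f_\rho\|_\rho\les\la^r$.
\end{pro}
\begin{proof}
Since $\theta^*\le\theta$, Lemma \ref{budget}(b) applies in both cases.

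\emph{Step 1: reduction to $J(f^*)$.} Put $\Gamma h=\av(h(\tm_i)\Phi(\tm_i))$. Since $J(f)\le J(f^*)$,
\[
\|W^{-1/2}\Gamma h\|_K^2+\la^{2r}\|W^{-s}h\|_K^2\le4J(f^*).
\]
Lemma \ref{kirsz} gives $\av h(\tm_i)^2\le\ip h{\Gamma h}+\frac14\|W^{1/2}h\|_K^2$. Also $\la\le t+4^s\la^{2r}(t+\la)^{-2s}$ for $t\ge0$, so
\[
\|W^{1/2}h\|_K^2\le2\av h(\tm_i)^2+4^s\la^{2r}\|W^{-s}h\|_K^2.
\]
These three inequalities imply $\|W^{1/2}h\|_K^2\les J(f^*)$.

\emph{Step 2: comparison of operators.} Let $P=L_K+\la I$ and $\mathcal D=\|P^{-1/2}(L_K-L_{K,D})\|_{\rm HS}$. The variable $\|P^{-1/2}K_\mu\otimes K_\mu\|_{\rm HS}^2$ is at most $\kappa^4/\la$ and has mean at most $\kappa^2\mathcal N(\la)$. So \eqref{four} and \eqref{basic} give $\E\mathcal D^4\les\la^2$. For $g\in\HK$,
\[
\|P^{1/2}g\|_K^2\le2\av g(\tm_i)^2+(2\av\Delta_i^2+\la)\|g\|_K^2+\mathcal D\|P^{1/2}g\|_K\|g\|_K.
\]
Hence $P\preceq YW$, where $Y=4+(4\av\Delta_i^2+\mathcal D^2)/\la$ and $\E Y^2\les1$.

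We claim that $\E\|W^{-s}L_K^s\|^2\les1$. For $s\le1/2$, operator monotonicity of $t^{2s}$ gives $\|W^{-s}L_K^s\|^2\le Y$. For $s>1/2$, put $\Xi=\|L_K-L_{K,\tilde D}\|_{\rm HS}$. Lemma \ref{budget}(b) with $t_i=1$ gives $\E\Xi^2\les n^{-1}+\la^{2r}\les\la^{2r}$. We use two standard inequalities for positive operators of norm at most $\kappa^2$:
\[
\|A_1^s-A_2^s\|\le\|A_1-A_2\|^s\ \ (s\le1),\qquad\|A_1^s-A_2^s\|_{\rm HS}\le s\kappa^{2s-2}\|A_1-A_2\|_{\rm HS}\ \ (s\ge1).
\]
They give $\|W^{-s}L_K^s\|\le1+C\la^{-s}\Xi^{\min\{s,1\}}$. The claim follows because $r\min\{s,1\}\ge s$ when $s>1/2$.

\emph{Step 3: the residual at $f^*$.} Write $y_i-f^*(\tm_i)=\xi_i-\eta_i$, where $\xi_i=y_i-f_\rho(\mu_i)$ and $|\eta_i|\les\Delta_i$. If $\|W^{1/2}g\|_K\le1$, then $t_i=|\ip g{\Phi(\tm_i)}|$ satisfies $\av t_i^2\les1$ and $\sqrt\la\max_it_i\les1$. By duality and Lemma \ref{budget}(b),
\[
\|W^{-1/2}\av(\eta_i\Phi(\tm_i))\|_K^2\le Z.
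\]
Let $\psi_i=\Phi(\tm_i)$ for a label-blind adversary and $\psi_i=\Phi(\hat\mu_i)$ for a label-aware one. By Lemma \ref{kirsz}, $\|W^{-1/2}\av(\xi_i(\Phi(\tm_i)-\psi_i))\|_K\les\la^r$. The $\psi_i$ are $\mathcal F$-measurable and $\E\av\|\psi_i-K_{\mu_i}\|_K^2\les\la$. Therefore
\[
\E\|P^{-1/2}\av(\xi_i\psi_i)\|_K^2\le\frac{M^2}n\E\av\|P^{-1/2}\psi_i\|_K^2\les\frac{\mathcal N(\la)+1}n\les\la^{2r}.
\]
Altogether $J(f^*)\le YZ+G^2\la^{2r}\|W^{-s}L_K^s\|^2$. By Steps 1 and 2,
\[
\|h\|_\rho\le\sqrt Y\|W^{1/2}h\|_K\les Y\sqrt Z+\la^r\sqrt Y\|W^{-s}L_K^s\|.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Proofs of main results}
\subsection{Proof of Theorem \ref{upper} and of the upper bounds in Theorem \ref{minimax}}
For $r\le1/2$, Theorem \ref{upper} follows from Lemma \ref{budget}(a) and Proposition \ref{small} with $\psi_i=K_{\tm_i}$. For $1/2<r\le1$ it is Proposition \ref{middle}.

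For $r>1/2$, both upper bounds of Theorem \ref{minimax} follow from Proposition \ref{large} with the smallest permitted $\la$. Let $r\le1/2$, and use the Huber loss with $\sigma=\max\{1,2B\}$. Then $b_\sigma=0$ and $\Theta\les\ep^\theta$, so Theorem \ref{upper} gives the bound on $\mathcal R$.

For $\mathcal R^*$ take $\la^r=\max\{\delta_{n,d},\ep^{\theta^*}\}$, and let $f$ minimize $\av l_\sigma(f(\Phi(\tm_i))-y_i)+\la\|f\|_K^2$. The features $\psi_i=\Phi(\hat\mu_i)$ are admissible by \eqref{ai} and Lemma \ref{kirsz}. The loss is $2\sigma$-Lipschitz, so by Lemma \ref{kirsz} the empirical risk of any $g\in\HK$ differs from $\mathcal E_\psi(g)$ by at most $C\la^{r+1/2}\|g\|_K$. Since
\[
C\la^{r+1/2}(\|f\|_K+\|f^*\|_K)\le\tfrac\la8\|f-f^*\|_K^2+C'\la^{2r},
\]
condition \eqref{approx} holds. Proposition \ref{small} gives $\E\|\pi_Mf-f_\rho\|_\rho\les\la^r$.\qed

\subsection{Proof of the lower bounds in Theorem \ref{minimax}}
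We adapt the two-point argument of robust statistics (see \cite{cgr}) to bags.

\begin{lem}\label{two}
Let $\rho_0,\rho_1\in\mathcal P$ be finitely supported, with regression functions $f_0,f_1$, and let $\mu$ have mass at least $m$ under both marginals. Suppose that a random triple $(x,x',y)$ satisfies $(x,y)\sim\rho_0$, $(x',y)\sim\rho_1$ and $\E\,\mathrm{TV}(x,x')\le\ep/2$. Then $\mathcal R^*\ge\frac14\sqrt m\,|f_0(\mu)-f_1(\mu)|$. If $x'$ and $y$ are conditionally independent given $x$, the same bound holds for $\mathcal R$.
\end{lem}
\begin{proof}
Given a sample from $\rho_0$, the adversary draws $x_i'$ from its conditional law given $(x_i,y_i)$. It then draws each $x'_{i,j}\sim x_i'$ by a maximal coupling with $x_{i,j}$, independently over $i,j$. The new bags, with the same responses, form a clean sample from $\rho_1$. The adversary outputs them if at most $\ep nd$ points have changed, and otherwise does nothing. It is label-blind under the conditional independence assumption.

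By Markov's inequality the new bags are output with probability at least $1/2$. On this event an estimator sees the same data in both experiments. Its two expected errors therefore sum to at least $\frac12\sqrt m\,|f_0(\mu)-f_1(\mu)|$.
\end{proof}

In the constructions below $y=\pm M$, so a law is specified by its marginal and a regression function bounded by $M$. The first three constructions have at most three atoms. Thus $\mathcal N(\la)\le\sum_j(\la_j/\la)^\beta\le\mathcal C_0\la^{-\beta}$, and only the regularity condition needs checking. Note that $\mathrm{TV}(x^0,x^t)\le t$.

\medskip\noindent\emph{Label-blind adversary, $r\le1/2$.}
Both marginals put mass $m\le1/4$ on $x^t$ and $1-m$ on $x^0$. Let $f_1=0$, $f_0(x^t)=a(1-m)$ and $f_0(x^0)=-am$. Since $f_0$ has mean zero, drawing $x'$ independently of $(x,y)$ turns $\rho_0$ into $\rho_1$. This gives $\E\,\mathrm{TV}(x,x')\le2mt$. By \eqref{nondeg}, $f_0$ has an interpolant in $\HK$ of norm $\les at^{-\alpha}$. H\"older's inequality on the spectrum gives
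\[
\|L_K^{-r}f_0\|_\rho\le\|f_0\|_\rho^{1-2r}\|L_K^{-1/2}f_0\|_\rho^{2r}\les a\,m^{1/2-r}t^{-2r\alpha}.
\]
With $c$ a small constant, take
\[
(m,t,a)=(\tfrac14,\ \ep,\ c\ep^{2r\alpha})\ \text{ if }\alpha\le\tfrac12,\qquad(m,t,a)=(\tfrac14\ep^{2\theta},\ \ep^{1-2\theta},\ c)\ \text{ if }\alpha>\tfrac12.
\]
In both cases $2mt=\ep/2$ and $\rho_0,\rho_1\in\mathcal P$. Lemma \ref{two} at $x^t$ gives $\mathcal R\gtrsim a\sqrt m\asymp\ep^\theta$.

\medskip\noindent\emph{Label-blind adversary, $r>1/2$.}
Let $t\le1/2$ and $m\le m_0$, where $m_0$ is a small constant. The marginal of $\rho_0$ puts masses $1-2m,m,m$ on $x^1,x^0,x^t$. We obtain $\rho_1$ by moving $x^t$ to $x^0$ and keeping the response, so $\E\,\mathrm{TV}(x,x')\le mt$.

The two integral operators $L_0,L_1$ are within $O(m)$ of $\phi_1\otimes\phi_1$, and $\|L_0-L_1\|\les mt^\alpha$. Their top eigenvalues are thus separated from the rest of the spectrum by a constant. By the Davis--Kahan theorem, suitably signed unit top eigenvectors $v_0,v_1$ satisfy
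\[
\big\|v_0-\phi_1/\|\phi_1\|_K\big\|_K\les m,\qquad\|v_0-v_1\|_K\les mt^\alpha.
\]
By \eqref{holder} and \eqref{nondeg}, $\chi=\ip{v_0}{\phi_t-\phi_0}$ satisfies $|\chi|\asymp t^\alpha$ when $m_0$ is small.

Set $f_0=av_0$, so that $\|L_0^{1/2-r}f_0\|_K\les a$. Then $f_1(x^1)=f_0(x^1)$ and $f_1(x^0)=f_0(x^0)+a\chi/2$. Hence $f_1-av_1$ is $O(at^\alpha)$ at both atoms of $\rho_1$. By \eqref{nondeg} with $t=1$, it has an interpolant of norm $\les at^\alpha$ in $\mathrm{span}\{\phi_0,\phi_1\}$, and $L_1\succeq2mc_*I$ on this span. Consequently
\[
\|L_1^{1/2-r}f_1\|_K\les a(1+m^{1/2-r}t^\alpha).
\]
Let $a$ be a small constant, and take
\[
(m,t)=(m_0,\ \ep/2)\ \text{ if }\alpha\le\tfrac12,\qquad(m,t)=(m_0\ep^{\theta/r},\ \ep^{1-\theta/r}/2)\ \text{ if }\alpha>\tfrac12.
\]
Then $mt\le\ep/2$ and $t^\alpha\les m^{r-1/2}$, so $\rho_0,\rho_1\in\mathcal P$. Lemma \ref{two} at $x^0$ gives $\mathcal R\gtrsim\sqrt m\,t^\alpha\asymp\ep^\theta$.

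\medskip\noindent\emph{Label-aware adversary.}
Let both marginals be uniform on $\{x^0,x^t\}$, where $t=\ep^{1/(2r\alpha+1)}$. Let $f_1=0$ and $f_0(x^t)=-f_0(x^0)=a=ct^{2r\alpha}$. Both eigenvalues of $L_K$ are at least $c_*t^{2\alpha}/2$, so $\rho_0\in\mathcal P$ for small $c\le M$. The response has the same law under $\rho_0$ and $\rho_1$. Given $y$, the two laws of $x$ are at total variation distance $a/(2M)$. Coupling them maximally gives $\E\,\mathrm{TV}(x,x')\le at/(2M)\le\ep/2$. Thus $\mathcal R^*\gtrsim\ep^{2r\alpha/(2r\alpha+1)}$. Since also $\mathcal R^*\ge\mathcal R$, we get $\mathcal R^*\gtrsim\ep^{\theta^*}$.

\medskip\noindent\emph{The first-stage term.}
This is the classical hypercube argument. Let $K=K^\circ$, $\beta<1$ and $N=\lceil n^{\beta/(2r+\beta)}\rceil$. Let $x$ be uniform on $\{\delta_j:N<j\le2N\}$, and let $f_\rho(\delta_j)=\pm cN^{-r/\beta}$ with arbitrary signs. The $N$ eigenvalues $w_j/N$ lie between $2^{1-1/\beta}N^{-1/\beta}$ and $N^{-1/\beta}$, so these laws belong to $\mathcal P$ for small $c$. Samples whose laws differ in one sign have Kullback--Leibler divergence $\les c^2nN^{-1-2r/\beta}\le c^2$. By Assouad's lemma \cite[Theorem 2.12]{tsy}, for some choice of signs the fraction $\varpi$ of wrongly estimated signs has expectation $\gtrsim1$. The error is at least $cN^{-r/\beta}\sqrt\varpi\ge cN^{-r/\beta}\varpi$. Hence $\mathcal R\gtrsim n^{-r/(2r+\beta)}$. The condition on $d$ gives $\delta_{n,d}=n^{-r/(2r+\beta)}$, and Theorem \ref{minimax} follows.\qed

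\subsection{Proof of Theorem \ref{lower}}
Put $a=\min\{M,G\}$ and $R=\Theta^{-(1-2r)/(2r)}\ge1$. The definition of $\Theta$ gives
\begin{equation}\label{balance}
\Theta^2=\ep\min\{R^2,\sigma^{2-\nu}R^\nu\}.
\end{equation}
Let $m=c_1\Theta^2$ with a small constant $c_1\le1/4$. With probability $m$ let
\[
x=R^{-1/\alpha}\delta_1+(1-R^{-1/\alpha})\delta_\infty,\qquad y=a,
\]
and otherwise let $x=\delta_\infty$ and $y=0$. The operator $L_K$ has rank one, with eigenfunction $f_\rho$ and eigenvalue $m/R^2$. Thus $\|L_K^{-r}f_\rho\|_\rho=am^{1/2-r}R^{2r}\le a$, and $\rho\in\mathcal P$. By Markov's inequality, with probability at least $1/2$ at most $2mn$ inputs differ from $\delta_\infty$. We work on this event.

Let $t=1$ if $q>1/\alpha$ or $R\le\sigma$, and let $t=(\sigma/R)^{1/\alpha}$ otherwise. In each case \eqref{balance} gives
\[
(\ep/t)\,\omega(Rt^\alpha)=\Theta^2.
\]
Since $Rt^\alpha\ge1$, this implies $t\ge\ep$. Moreover $l_\sigma(aRt^\alpha/2)\gtrsim\omega(Rt^\alpha)$. Indeed, $l(u)\gtrsim u^2$ on bounded intervals, and $Rt^\alpha>\sigma$ occurs only if $q>1/\alpha$, where the growth assumption applies.

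The adversary chooses $\lfloor\ep n/(2t)\rfloor\le n/2$ bags with $x_i=\delta_\infty$. In each of them it replaces $\lceil td\rceil\le2td$ points by the point $1$. This is label-blind and within budget, and at least $\ep n/(4t)$ bags are affected.

By the representer theorem every minimizer has the form $f(\mu_x)=w\,x\{1\}^\alpha$. If $|w|\ge aR/2$, the affected bags alone contribute at least
\[
\frac\ep{4t}\,l_\sigma(aRt^\alpha/2)\gtrsim\Theta^2
\]
to the objective. At $w=0$ the objective is at most $2m\,l_\sigma(a)\les c_1\Theta^2$. For small $c_1$ we therefore have $|w|<aR/2$, whatever $\la$ is. The prediction at the atom of mass $m$ is then below $a/2$, so the error is at least $a\sqrt m/2\asymp\Theta$.

For the last assertion, let $x=\delta_1$ surely, and let $y=a$ with probability $1/4$ and $y=0$ otherwise. This law is in $\mathcal P$ and $f_\rho=a/4$. The observed frequency $\hat p$ of $y=a$ is at most $1/4$ with probability bounded below uniformly in $n$. The prediction $w$ minimizes
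\[
\hat p\,l_\sigma(a-w)+(1-\hat p)\,l_\sigma(w)+\la w^2.
\]
When $\hat p\le1/4$, comparison with $0$, $a$ and $a-w$ shows that $0\le w\le a/2$. Stationarity then gives
\[
\frac w{a-w}\le\frac\varrho3,\qquad\varrho=\frac{V'((a-w)^2/\sigma^2)}{V'(w^2/\sigma^2)}.
\]
For the three losses, $V'(s)$ equals $e^{-s}$, $(1+s)^{-1}$ and $(1+\sqrt s)^{-1}$. These functions decrease, so $\varrho\le1$ and $w\le a/4$. With $s_0=a^2/(16\sigma^2)$, it follows that $\varrho\le V'(9s_0)/V'(s_0)\le1-c\sigma^{-2p}$. Hence $a/4-w\ge3a(1-\varrho)/16\gtrsim\sigma^{-2p}$.\qed

\subsection{Proof of Corollary \ref{scale}}
For least squares $\nu=2$ and $\Theta=\ep^r$. For the other four losses $\nu=1/\alpha$ and $\Theta=\min\{\ep^r,(\sigma^{2-1/\alpha}\ep)^\theta\}$. The stated orders of $\mathcal Q_\sigma$ follow from Theorems \ref{upper} and \ref{lower}. If the bound $C\sigma^{-2p}$ on $b_\sigma$ exceeds $1$, we use instead that the clipped error is at most $2M$.

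The terms $\sigma^{-2p}$ and $(\sigma^{2-1/\alpha}\ep)^\theta$ both equal $\ep^{\theta_p}$ at $\sigma=\ep^{-\theta_p/(2p)}$, while $\sigma\to\infty$ gives $\ep^r$. This proves the formula for the infimum. Finally $\theta_p<\theta$, and
\[
\frac1r-\frac1{\theta_p}=\Big(2-\frac1\alpha\Big)\Big(\frac{1-2r}{2r}-\frac1{2p}\Big),
\]
which is positive exactly when $r<p/(2p+1)$.\qed

\end{document}
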